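# Three derivatives are enough

Claude

*Autonomous unpublished manuscript*

**A series-free proof that mutually unbiased bases, when they exist, minimize infinite-width antipodal ReLU quadrature risk among basis unions**

## Abstract

Estimate the spherical mean of an infinite-width, bias-free He-ReLU network by averaging it, with equal weights, over $B$ orthonormal bases and their negatives. A theorem of ely2sh [1] identifies the best choices at every positive depth. If $B$ pairwise mutually unbiased bases (MUBs) exist, they are exactly the minimizers of mean squared error.

We prove this theorem, including its equality case, with the chain rule and the Pythagorean theorem. Comparing the kernel's third derivative at $\rho$ and at $-\rho$ shows that its even part lies above a parabola, with contact only at the unbiased inner products. That parabola has the same sum over every orthonormal basis. No power series is expanded or composed, and no coefficient is tracked through the layers.

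**Central contribution.** The analytic part of the theorem reduces to one reflection inequality, which can be read off the chain rule term by term.

**Claim boundary.** The theorem and its formulation as a pair energy belong to [1]. Bounding an energy by a tangent polynomial is standard. Our contribution is the argument of Section 2.2, which replaces the series analysis.

## 1. What needed simplifying

The normalized infinite-width He-ReLU kernel of depth $L$ is an iterate of the arc-cosine map [2]:

$$T(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad K_L=T^{\circ L},\qquad -1\le\rho\le1. \tag{1}$$

An antipodal rule sees only its even part,

$$J_L(\rho)=\frac{K_L(\rho)+K_L(-\rho)}{2}. \tag{2}$$

The proof in [1], the only earlier one we know, applies Jensen's inequality to $J_L(\sqrt s)$. To obtain strict convexity it uses three facts, stated there without derivation:

1. The map $T$ is the sum of a power series with nonnegative coefficients.
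2. Such series can be substituted into one another, so $K_L$ has one too.
3. The quartic coefficient of $K_L$ is strictly positive at every positive depth.

The first two come from the theory of compositional kernels [3, 4], and they control derivatives of every order. The theorem needs only the sign of $J_L'''$ on $(0,1)$, which can be found directly. Section 2 contains the whole proof and invokes no cited result.

## 2. Reflection mechanism

### 2.1 From mean squared error to pair energy

Let $u_1,\dots,u_N$, with $N=Bd$, list the vectors of $B$ orthonormal bases of $\mathbb R^d$. Repetitions are counted. Write $P$ for the equal-weight rule on the $2N$ points $\pm u_i$. Two bases are *mutually unbiased* if all inner products between them equal $\pm1/\sqrt d$.

An infinite-width output $f$ has second moments $\mathbb E f(u)f(v)=K_L(u^\top v)$ on the unit sphere. Its spherical mean is $I=\mathbb E_U f(U)$, with $U$ uniform. By rotation invariance, $q_L=\mathbb E_UK_L(u^\top U)$ does not depend on $u$, so $\mathbb E[f(u)I]=\mathbb E I^2=q_L$. The risk of $P$ is therefore

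$$\mathcal D_L(P):=\mathbb E\left[\left(\frac1{2N}\sum_{i=1}^N\{f(u_i)+f(-u_i)\}-I\right)^2\right]=\frac1{N^2}\sum_{i,j=1}^NJ_L(u_i^\top u_j)-q_L. \tag{3}$$

### 2.2 The third derivative is larger on the right

On $(-1,1)$,

$$T'(\rho)=1-\frac{\arccos\rho}{\pi},\qquad T''(\rho)=\frac{1}{\pi\sqrt{1-\rho^2}},\qquad T'''(\rho)=\frac{\rho}{\pi(1-\rho^2)^{3/2}}. \tag{4}$$

In particular, $T$ increases strictly from $T(-1)=0$ to $T(1)=1$. Call a function $g$ on $(-1,1)$ *right-heavy* if

$$|g(x)|\le g(y)\qquad\text{whenever } |x|\le y<1. \tag{5}$$

The functions $T$ and $T'$ are right-heavy because they are positive and increasing. So are $T''$ and $T'''$, which are respectively even and odd, and are nonnegative and increasing on $[0,1)$. Sums and products inherit (5). So does $g\circ T$, since $|x|\le y<1$ gives $|T(x)|\le T(y)<1$.

Write $K_L=F\circ T$ with $F=K_{L-1}$. Then

$$\begin{aligned}K_L'&=F'(T)\,T',\\ K_L''&=F''(T)\,(T')^2+F'(T)\,T'',\\ K_L'''&=F'''(T)\,(T')^3+3F''(T)\,T'T''+F'(T)\,T'''.\end{aligned} \tag{6}$$

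The first three derivatives of $K_0(\rho)=\rho$ are $1,0,0$. By induction, all three functions in (6) are right-heavy and $K_L'>0$.

Fix $L\ge1$ and $0<\rho<1$. The first two terms of $K_L'''$ are right-heavy, so they are no larger at $-\rho$ than at $\rho$. The last term is negative at $-\rho$ and positive at $\rho$. Hence

$$2J_L'''(\rho)=K_L'''(\rho)-K_L'''(-\rho)>0. \tag{7}$$

### 2.3 One parabola identifies every minimizer

**Theorem 1** (ely2sh [1]). *Let $L\ge1$, $d\ge1$ and $B\ge2$. Every equal-weight antipodal union $P$ of $B$ orthonormal bases of $\mathbb R^d$ has infinite-width He-ReLU risk*

$$\mathcal D_L(P)\ \ge\ \frac{J_L(1)+(d-1)J_L(0)+(B-1)\,d\,J_L(1/\sqrt d)}{Bd}-q_L, \tag{8}$$

*with equality if and only if the bases are pairwise mutually unbiased. Thus, if $\mathbb R^d$ admits $B$ such bases, the minimizers in this class are exactly the MUB families.*

**Proof.** For $d=1$, all bases are unbiased and (8) is an equality. Let $d\ge2$ and $r=1/\sqrt d$. Put

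$$h(\rho)=J_L(\rho)-\lambda\rho^2,\qquad \lambda=\frac{J_L'(r)}{2r}.$$

The derivative $h'$ vanishes at $0$ because $h$ is even, and at $r$ by the choice of $\lambda$. By (7) it is strictly convex on $[0,1)$, so it is negative on $(0,r)$ and positive on $(r,1)$. The continuous even function $h$ therefore attains its minimum on $[-1,1]$ exactly at $\pm r$. That is,

$$J_L(\rho)\ \ge\ J_L(r)+\lambda\left(\rho^2-\frac1d\right),\qquad\text{with equality exactly when }|\rho|=r. \tag{9}$$

Fix $u_i$ in (3). Its own basis contributes $J_L(1)+(d-1)J_L(0)$ to the sum over $j$. Its squared inner products with any other basis add up to $1$. By (9), that basis contributes at least $d\,J_L(r)$, with equality exactly when all those inner products are $\pm r$. Summing over the other bases and over $i$ gives (8) and its equality case. ∎

## 3. What the argument removes

### 3.1 Comparison with the series proof

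**Table 1.** Ingredients needed after the shared identity (3).

| Task | Proof in [1] | Present proof |
|---|---|---|
| Describe one layer | Convergent infinite series and the signs of all its coefficients | Three derivatives |
| Pass to depth $L$ | Substitution and rearrangement of series | Chain rule |
| Obtain strictness | Positivity of the quartic coefficient at every depth | Sign of the last term in (6) |
| Compare bases | Change of variable $s=\rho^2$ and strict Jensen inequality | One pointwise bound, summed |

The series route can be shortened by integrating the binomial series of $T''$ twice. That version still needs the expansion, the theorem on substituting series, and a nonzero higher coefficient at each depth. Section 2 needs none of these.

Coefficient positivity is not used implicitly either. Consider

$$\widetilde T(\rho)=\frac{56\rho+15\rho^4-\rho^6}{70}.$$

This map sends $(-1,1)$ into itself, and it and its first three derivatives are right-heavy. Also $\widetilde T'>0$, and $\widetilde T'''$ has the sign of $\rho$. Apart from continuity on $[-1,1]$, these are the only properties of $T$ used to obtain (7) and (9). MUB families, when they exist, therefore also minimize the antipodal pair energy of every positive iterate of $\widetilde T$, despite its negative even coefficient.

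### 3.2 Borrowed ideas

Condition (5) is modeled on the classical majorant inequality $|g(z)|\le g(|z|)$ for series with nonnegative coefficients. We keep only the inequality and check it directly.

Inequality (9) is the supporting-line form of the Jensen step in [1]. Tangent polynomials are a standard tool in energy minimization [5]. Hermite interpolation at the same nodes $\pm1/\sqrt d$ is used for the potential of a cross-polytope in [6, Example 6.5].

Semre and Frankel [7] also prove that MUBs are extremal among basis unions. Their result concerns complete complex families and the sampled maximum of a Gaussian field, and it is not used here.

## 4. Limitations

1. **Comparison class.** As in [1], the competitors are equal-weight antipodal unions of exactly $B$ orthonormal bases.
2. **Existence.** If no family of $B$ real MUBs exists in dimension $d$, then (8) is strict and does not identify the minimizers.
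3. **Width.** The proof concerns the kernel (1). It does not address the finite-width experiments or the corrected estimator of [1].

## 5. Conclusion

Reflecting a positive $\rho$ to $-\rho$ cannot increase any term of $K_L'''$, and it makes one positive term negative. This places the antipodal kernel above a parabola whose sum is fixed by orthonormality. The points of contact are the unbiased inner products, so the same inequality gives both the optimal risk and all its minimizers whenever MUBs exist.

## LLM disclosure

Claude, an AI model, developed the argument and wrote this note. No step relies on computer calculation.
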